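\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bR{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\jj{\langle j\rangle}
\def\back{\par\noindent\hangindent5mm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Second order efficient and adaptive estimation of the invariant distribution function of a diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical distribution function and a large class of unbiased estimators are known to be first order efficient for the invariant distribution function of an ergodic diffusion. We find the second term of the minimax integrated risk, with its exact constant, when the drift ranges over a local Sobolev ball of smoothness $k\geq1$. This term is negative, of order $T^{-3/(2k+1)}$ for $k>1$ and $T^{-1}\log^2T$ for $k=1$. It is attained by one estimator, which does not depend on the smoothness, the radius or the centre of the ball. An exact risk formula shows that no estimator of the unbiased class attains it.
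\end{abstract}

\section{Introduction}
Let $\{X_t:0\leq t\leq T\}$ be a stationary ergodic diffusion with unknown drift $S$ and known diffusion coefficient $\sigma^2$. We wish to estimate its invariant distribution function $F_S$. The risk of an estimator $\bar F_T$ is
$$
\rho_T(\bar F_T,F_S)=T\,\bE_S\int_\bR(\bar F_T(x)-F_S(x))^2\,\nu(\de x),
$$
where $\nu\neq0$ is a finite measure.

The first order theory is well understood. The empirical distribution function is efficient at a point (Kutoyants, 1997) and in the sup norm (Negri, 1998). Kutoyants and Negri (2001) identified the local minimax limit $\rho_*(S)$ of $\rho_T$ and showed that the same estimator reaches it. Negri (2006) proved that it is also reached by a whole class of unbiased estimators, due to Kutoyants (2004). She asked for a second order efficient estimator and left this question open.

The closest second order results concern other problems. Golubev and Levit (1996a, 1996b) treated the distribution function of independent observations, including adaptation. Dalalyan and Kutoyants (2004) treated the invariant density of a diffusion. We use their criterion, in which the first order term is subtracted before the supremum is taken. Kutoyants and Yoshida (2007) gave Edgeworth expansions for empirical moments of a diffusion, and Giordano and Ray (2025) obtained first order Bayesian results for functionals of the invariant law. To our knowledge, no second order minimax result for $F_S$ has been available.

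In this work we answer Negri's question. Let $\Sigma$ be a Sobolev ball of drifts with smoothness $k>1$ and squared radius $R$, localized around its centre $S_*$. Let $f_{S_*}$ be the invariant density, and let $w$ be the density of the absolutely continuous part of $\nu$. Under regularity conditions we prove that
$$
\inf_{\bar F_T}\sup_{S\in\Sigma}\{\rho_T(\bar F_T,F_S)-\rho_*(S)\}
=-(\Pi+o(1))\,T^{-\frac3{2k+1}},
$$
$$
\Pi=\frac43\big((2k+1)R\big)^{-\frac3{2k+1}}
\left(\frac{k+2}{\pi(k-1)}\int w^{\frac{2k+1}{2k+4}}
\Big(\frac{f_{S_*}}{\sigma^2}\Big)^{\frac{k-1}{k+2}}\de x\right)^{\frac{2k+4}{2k+1}}.
$$
For $k=1$, under a further tail condition, the second term is $-4(\int\sqrt w)^2\log^2T/(9\pi^2RT)$, which involves neither $S_*$ nor $\sigma$. A single estimator attains all these bounds. We also compute the risk of the unbiased estimators for every $T$. This removes one assumption from Negri's theorem, and shows that these estimators never improve on the empirical distribution function.

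Several of our tools are classical. The least favourable variances are those of Pinsker (1980), and the van Trees inequality with a parameter dependent direction is from Gill and Levit (1995). Blockwise shrinkage goes back to Efromovich and Pinsker (1984); see Cavalier and Tsybakov (2001) for Stein's version, and Dalalyan (2005) for its use in a second order problem. The time reversal argument is in the spirit of Lyons and Zheng (1988). Two difficulties are specific to our problem. The functional $F_S$ is nonlinear in $S$, and the lower bound must be accurate almost to order $1/T$. Moreover, the noise is not Gaussian and its level is unknown and varies in space, so the shrinkage has to be local and cannot rely on Stein's identity.

Section 2 contains the model and the assumptions, and Section 3 the lower bound. The unbiased estimators are studied in Section 4, and the efficient estimator is constructed in Section 5. Section 6 gives examples.

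\section{Preliminaries}
The observed process solves
$$
\de X_t=S(X_t)\,\de t+\sigma(X_t)\,\de W_t .
$$
We always assume the usual conditions for weak existence, uniqueness and ergodicity (Kutoyants, 2004).

$\mathcal{ES}$. {\em $S$ is locally bounded, $\sigma$ is continuous and positive, and $xS(x)+\sigma(x)^2\leq C(1+x^2)$.}

$\mathcal{RP}$. {\em With $E_S(y)=\exp\{2\int_0^yS/\sigma^2\}$, the integral of $1/E_S$ diverges on both half-lines and $G(S)=\int E_S/\sigma^2<\infty$.}

The invariant law $\mu_S$ has density $f_S=E_S/(G(S)\sigma^2)$. Both $X_0$ and the generic variable $\xi$ have this law. Put $b_S=f_S/\sigma^2$ and
$$
\gamma_x(v)=-\frac{2F_S(x\wedge v)(1-F_S(x\vee v))}{f_S(v)},\qquad
\rho_*(S)=\iint\gamma_x(v)^2b_S(v)\,\de v\,\nu(\de x).
$$
We often omit the index $S$, and write $f_*$, $b_*$ when $S=S_*$. Let $\hat\mu_T(g)=T^{-1}\int_0^Tg(X_t)\de t$. The empirical distribution function is $\hat F_T(x)=\hat\mu_T(\one_{(-\infty,x)})$.

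For bounded $g$ let $\Gamma_g(v)=-2f(v)^{-1}\int_{-\infty}^v(g-\mu(g))f$. The function $\Gamma_g/\sigma^2$ is locally absolutely continuous, and It\^o's formula for its primitive gives the standard representation
\begin{equation}\label{rep}
T(\hat\mu_T(g)-\mu(g))=\int_0^T\frac{\Gamma_g}{\sigma}(X_t)\,\de W_t-\int_{X_0}^{X_T}\frac{\Gamma_g}{\sigma^2}(v)\,\de v .
\end{equation}
For $g=\one_{(-\infty,x)}$ we have $\Gamma_g=\gamma_x$.

Write $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$ and $\|u\|_{H^k}^2=(2\pi)^{-1}\int\langle\lambda\rangle^{2k}|\hat u(\lambda)|^2\de\lambda$, where $\hat u(\lambda)=\int e^{-i\lambda x}u(x)\de x$. For real $k\geq1$ and $R>0$ define
$$
V_\delta=\{S:\sup|S-S_*|<\delta\},\qquad
\Sigma_\delta(k,R)=\{S\in V_\delta:\|S-S_*\|_{H^k}^2\leq R\}.
$$
The second order risk on a set $\Sigma$ is
$$
\mathcal R_T(\bar F_T,\Sigma)=\sup_{S\in\Sigma}\{\rho_T(\bar F_T,F_S)-\rho_*(S)\}.
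$$
Our basic assumption is the following.

$\mathcal A$. {\em $\sigma$ and $1/\sigma$ are bounded, and $\limsup_{|x|\to\infty}{\rm sgn}(x)S_*(x)<0$. The functions $S_*$ and $\sigma'$ are locally absolutely continuous, and $\int_{-L}^L\{(S_*')^2+(\sigma'')^2\}$ grows at most polynomially in $L$.}

Under $\mathcal A$ fix $\delta_0>0$ so small that ${\rm sgn}(x)S(x)\leq-c<0$ outside a fixed interval for all $S\in V_{\delta_0}$. These drifts satisfy $\mathcal{ES}$ and $\mathcal{RP}$, and $f(y)\leq Ce^{-c|y-v|}f(v)$ whenever $v$ lies between $0$ and $y$. Hence, uniformly on $V_{\delta_0}$,
\begin{equation}\label{basic}
e^{-C(1+|y|)^C}\leq f(y)\leq Ce^{-c|y|},\qquad F(1-F)\leq Cf,\qquad |\Gamma_g|\leq C\sup|g|.
\end{equation}
Also $b_S\to b_*$ locally uniformly as $\sup|S-S_*|\to0$. Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. By \eqref{rep} and the Burkholder--Davis--Gundy (BDG) inequality,
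\begin{equation}\label{mom}
\|\hat\mu_T(g)-\mu(g)\|_r\leq C_rT^{-1/2}\sup|g|,\qquad r\geq2,\quad T\geq1 .
\end{equation}

Put $s=f'/f=2(S-\sigma\sigma')/\sigma^2$. The next condition is needed only when $k=1$.

$\mathcal C$. {\em $\nu$ has compact support and $\sigma'$ is bounded. As $|v|\to\infty$, ${\rm sgn}(v)s_*(v)\to-\infty$ and $s_*'(v)=O(|s_*(v)|)$.}

We now define the rate and the constant. Let
$$
\Lambda_T=T^{\frac1{2k+1}},\ \ c_k=\frac{k+2}{\pi(k-1)}\quad(k>1),\qquad
\Lambda_T=\Big(\frac T{\log T}\Big)^{\frac13},\ \ c_1=\frac1\pi\quad(k=1).
$$
The rate is $\psi_T=T\Lambda_T^{-2k-4}$, that is, $T^{-3/(2k+1)}$ for $k>1$ and $T^{-1}\log^2T$ for $k=1$. Write $\nu=w\,\de x+\nu_s$ with $\nu_s$ singular. With $p=\frac{2k+1}{2k+4}$ and $q=\frac{k-1}{k+2}$, put
$$
J=\int w^pb_*^q\,\de x,\qquad
\Pi=\frac43\,(c_kJ)^{\frac{2k+4}{2k+1}}\big((2k+1)R\big)^{-\frac3{2k+1}} .
$$
By H\"older's inequality $J$ is finite if $k>1$ or if $\mathcal C$ holds.

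For $j\in\mathbb Z$ and $\ell>0$ let $\alpha_j(\ell)=\min\{1,(\jj/(\ell\Lambda_T))^{k+2}\}$, and let $\alpha_j(0)=1$. Comparing sums with integrals gives
\begin{equation}\label{sums}
\frac{\ell^3}{2\pi\psi_T}\sum_j\frac{\alpha_j(\ell)}{\jj^4}\to\frac{c_k}3,\qquad
\frac{\ell^3}{2\pi\psi_T}\sum_j\frac{\alpha_j(\ell)(1-\alpha_j(\ell))}{\jj^4}\to\frac{c_k}{2k+1}.
\end{equation}
The convergence is locally uniform in $\ell\in(0,\infty)$, and the left sides are bounded for bounded $\ell$. The limits do not change if the sums are restricted to $e^{\sqrt{\log T}}\leq|j|\leq\sqrt T$.

Finally, fix a smooth function $\phi$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{m\in\mathbb Z}\phi(x-m)^2=1$. For $0<\Delta\leq1$ put $\phi_m(x)=\phi(x/\Delta-m)$, and let $I_m$ be its support. Then $\int\phi_m^2=\Delta$ and, for any functions $y_m$,
\begin{equation}\label{frame}
\Big(\sum_m\phi_my_m\Big)^2\leq\sum_m\one_{I_m}y_m^2 .
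\end{equation}
Let $e_0=(2\pi)^{-1/2}$, and $e_j(x)=\pi^{-1/2}\cos jx$, $e_{-j}(x)=\pi^{-1/2}\sin jx$ for $j\geq1$. These functions form an orthonormal basis on any interval of length $2\pi$.

\section{The second order global bound}
We first need the regularity of $\gamma_x(v)$ in $v$ and in $S$. A dot denotes the derivative with respect to $S$ in a direction $g$. Primes denote almost everywhere derivatives in $v$.

\begin{lemma}\label{reg}
Assume $\mathcal A$. Let $S\in\Sigma_{\delta_0}(1,R)$ and $L\geq2$, and let $g\in H^1$ vanish outside $[-L,L]$. Then $\dot F(x)=\int\gamma_xgb$. The functions $\gamma_x(v)-|v-x|$ and $\dot\gamma_x(v)$ belong to $H^2_{\rm loc}$, and
$$
\sum_{i=0}^2\int_{-L}^L(\gamma_x^{(i)})^2\leq M_L,\qquad
\sum_{i=0}^2\int_{-L}^L(\dot\gamma_x^{(i)})^2\leq M_L\|g\|_{H^1}^2,
$$
where $M_L=CL^C$ does not depend on $x$, $S$ or $g$. Under $\mathcal C$ one can take $M_L=CL$ for $x\in{\rm supp}\,\nu$.
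\end{lemma}
\begin{proof}
Put $\Psi_g(y)=2\int_0^yg/\sigma^2$. Then $\dot f/f=\Psi_g-\mu(\Psi_g)$, so
$$
\dot F(x)=2\int\frac{g(v)}{\sigma(v)^2}\,{\rm Cov}(\one_{\{\xi<x\}},\one_{\{\xi>v\}})\,\de v=\int\gamma_xgb .
$$
In particular $|\dot F(x)|\leq C\|g\|_{H^1}$. The dotted derivatives of $\log f$, $\log F$ and $\log(1-F)$ are bounded by $C\|g\|_{L^1}$. With \eqref{basic}, and writing $\gamma=\gamma_x$, this gives $|\gamma|\leq C$ and $|\dot\gamma|\leq C\sqrt L\|g\|_{H^1}$. Differentiation yields, with $\dot s=2g/\sigma^2$,
\begin{equation}\label{ode}
\begin{aligned}
\gamma'+s\gamma&=2(F(x)-\one_{\{v<x\}}),&\quad \gamma''+s\gamma'&=-s'\gamma,\\
\dot\gamma'+s\dot\gamma&=2\dot F(x)-\dot s\gamma,& \dot\gamma''+s\dot\gamma'&=-s'\dot\gamma-\dot s'\gamma-\dot s\gamma'.
\end{aligned}
\end{equation}
On $[-L,L]$ the suprema of $|s|$ and $|\sigma'|$ and the $L^2$ norm of $s'$ are at most $CL^C$. All the assertions except the last one follow.

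Assume $\mathcal C$ and put $a=-s_*$. Choose $A$ so large that ${\rm supp}\,\nu\subset(-A,A)$ and that, on $[A,\infty)$,
$$
a\geq1,\quad a/2\leq-s\leq2a,\quad |a'|+a\leq a^2/2,\quad |s'|\leq C(a+|(S-S_*)'|).
$$
On $[-A,A]$ the required bounds follow directly from \eqref{ode}. Let $[y]^2=\int_A^\infty y^2e^{-v/L}\de v$. Suppose that $y$ has polynomial growth and $y'+sy=z$. Multiplying by $-aye^{-v/L}$ and integrating by parts gives
$$
[ay]\,[z]\geq\int_A^\infty\Big(\frac{a'-a/L}2-as\Big)y^2e^{-v/L}\de v\geq\frac14[ay]^2 .
$$
Hence $[ay]+[y']\leq C[z]$. We apply this successively to $y=\gamma,\gamma',\dot\gamma,\dot\gamma'$. The first right side in \eqref{ode} has norm at most $C\sqrt L$. The second has norm at most $C[a\gamma]+C\sup|\gamma|\leq C\sqrt L$. The third has norm at most $C\sqrt L\|g\|_{H^1}$. The fourth has norm at most
$$
C\big([a\dot\gamma]+\sup|\dot\gamma|+(1+[\gamma'])\|g\|_{H^1}\big)\leq C\sqrt L\|g\|_{H^1}.
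$$
This proves the bounds on $[A,L]$. The left half-line is symmetric.
\end{proof}

\begin{theorem}\label{lower}
Let $k\geq1$ and $R>0$. Assume $\mathcal A$, and also $\mathcal C$ if $k=1$. Then for every $\delta\in(0,\delta_0]$
$$
\liminf_{T\to\infty}\ \psi_T^{-1}\inf_{\bar F_T}\mathcal R_T(\bar F_T,\Sigma_\delta(k,R))\geq-\Pi,
$$
where the infimum is over all estimators.
\end{theorem}
\begin{proof}
Fix $\Delta\in(0,1]$ and $\eps\in(0,1)$. Constants may depend on these numbers and on $\delta$. We may suppose that $0\leq\bar F_T\leq1$.

{\em Step 1: the prior.} Put
$$
\bar w_m=\frac1\Delta\int\phi_m^2\,\de\nu,\qquad \bar b_m=\sup_{S\in V_\delta}\sup_{I_m}b_S,\qquad \bar J=\sum_m\Delta\bar w_m^p\bar b_m^q\in(0,\infty).
$$
Define $\kappa$ by $c_k\kappa^{2k+1}\bar J=(1-\eps)(2k+1)R$. Let $\ell_m=\kappa(\bar w_m\bar b_m^2)^{1/(2k+4)}$ and $\alpha_{mj}=\alpha_j(\ell_m)$. Let $N=\Lambda_T\log T$, so that $\alpha_{mj}=1$ for $|j|>N$ and large $T$.

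If $k>1$, take $L=\log^2T$ and $\tau^2=\Lambda_T^{-r}$ with $(2k-3)_+<r<2k-2$. If $k=1$, take $\tau^2=1/\log T$ and $L=o(\log T)$ such that $\sup_{V_\delta}\mu_S(|v|\geq L-2)\leq1/T$. This is possible because under $\mathcal C$ the tails decay faster than any exponential, uniformly on $V_\delta$. In both cases
\begin{equation}\label{par}
\begin{gathered}
L\tau^2\sum_{|j|\leq N}\jj^{2k-4}\to0,\\
\frac{M_L(\tau^{-2}+L)}T+\frac{M_L}{N^4}+\sup_{S\in V_\delta}\mu_S(|v|\geq L-2)=o(\psi_T).
\end{gathered}
\end{equation}
Let $\theta_{mj}$, for $|m\Delta|\leq L-1$ and $|j|\leq N$, be independent standard normal variables. Set $S_\theta=S_*+u_\theta$, where
$$
u_\theta=\sum\bar P_{mj}^{1/2}\theta_{mj}\phi_me_j,\qquad
\bar P_{mj}=P_{mj}+\frac{\tau^2}{\jj^4},\qquad P_{mj}=\frac{\alpha_{mj}^{-1}-1}{T\bar b_m}.
$$
The variances $P_{mj}$ will account for the kink of $\gamma_x$, and the added term for its smooth part.

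Since $\ell_m^{k+2}\leq C\bar b_m$, we have $P_{mj}\jj^{2k}\leq C\Lambda_T^{k+2}N^{(k-2)_+}/T$. Together with \eqref{par} this gives
\begin{equation}\label{small}
L\max_{m,j}\bar P_{mj}\jj^{2k}\to0 .
\end{equation}
Multiplication by $\phi_m$ maps the periodic space $H^k$ into $H^k(\bR)$ with a norm independent of $m$. There are $O(L)$ windows, so \eqref{small} implies $\|u_\theta\|_{H^k}\leq o(1)|\theta|$.

The mean of the two numbers $\|\phi_me_{\pm j}\|_{H^k}^2$ does not depend on $m$, and is equivalent to $\Delta\jj^{2k}/(2\pi)$ as $|j|\to\infty$. By \eqref{small}, any bounded set of frequencies contributes $o(1)$ to $\bE\|u_\theta\|_{H^k}^2$. Moreover
$$
P_{mj}\jj^{2k}=\frac{\ell_m^{2k+4}}{\psi_T\bar b_m}\,\frac{\alpha_{mj}(1-\alpha_{mj})}{\jj^4}.
$$
Thus \eqref{sums}, \eqref{par} and dominated convergence in $m$ give
$$
\bE\|u_\theta\|_{H^k}^2\to\frac{c_k}{2k+1}\sum_m\frac{\Delta\ell_m^{2k+1}}{\bar b_m}=(1-\eps)R,\qquad
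\bE\|u_\theta\|_{H^{3/4}}^2\to0 .
$$

Let $\mathcal N(\theta)^2=\|u_\theta\|_{H^k}^2/R+\|u_\theta\|_{H^{3/4}}^2/\delta^2$. Then $\mathcal N$ is a norm: if $u_\theta=0$, the trigonometric polynomial attached to the leftmost window vanishes on an interval, hence identically, and we proceed by induction. By the Cauchy--Schwarz inequality $\sup|u|<\|u\|_{H^{3/4}}$ for $u\neq0$. So $\mathcal N(\theta)\leq1$ implies $S_\theta\in\Sigma_\delta(k,R)$.

The Lipschitz constant of $\mathcal N$ tends to zero. By the Gaussian Poincar\'e inequality, $\mathcal N\to\sqrt{1-\eps}$ in probability. Let $\eta=\eta_0(\mathcal N)$, where $\eta_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1-\eps/2]$ and vanishes on $[1,\infty)$. Then $\eta$ is smooth with compact support, and
\begin{equation}\label{eta}
\bE\eta^2\to1,\qquad\sup|\nabla\eta|\to0 .
\end{equation}

{\em Step 2: a van Trees inequality.} Fix $x\in{\rm supp}\,\nu$ and a smooth vector field $z(\theta)$, and put $g=u_{z(\theta)}$. Now $\bE$ refers to the joint law of $\theta$ and of the path, and $F,b,\gamma_x$ correspond to $S_\theta$. By Girsanov's formula the likelihood $\mathcal L_\theta$ with respect to the law under $S_*$ is smooth in $\theta$, and
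$$
z\cdot\nabla\log\mathcal L_\theta=\Psi_g(X_0)-\mu(\Psi_g)+\int_0^T\frac g\sigma(X_t)\,\de W_t .
$$
Given $\theta$, this variable is centred with variance $T\int g^2b+{\rm Var}\,\Psi_g(\xi)$. Let $\varphi$ be the density of $\theta$. Then ${\rm div}(\eta^2z\mathcal L_\theta\varphi)=\eta\,\Xi\,\mathcal L_\theta\varphi$, where
$$
\Xi=\eta z\cdot\nabla\log\mathcal L_\theta+\Xi_0,\qquad
\Xi_0={\rm div}(\eta z)-\theta\cdot\eta z+z\cdot\nabla\eta .
$$
Integration by parts in $\theta$ and Lemma \ref{reg} give $\bE[\eta(\bar F_T(x)-F(x))\Xi]=\bE[\eta^2\int\gamma_xgb]$. We apply $Ty^2\geq2y\Xi-\Xi^2/T$ with $y=\eta(\bar F_T(x)-F(x))$ and complete the square:
\begin{multline}\label{vt}
\bE\,\eta^2\Big\{T(\bar F_T(x)-F(x))^2-\int\gamma_x^2b\Big\}\\
\geq-\bE\,\eta^2\Big\{\int(\gamma_x-g)^2b+\frac{{\rm Var}\,\Psi_g(\xi)}T\Big\}-\frac{\bE\,\Xi_0^2}T .
\end{multline}
For a smooth compactly supported field $y$ with Jacobian $Dy$, Gaussian integration by parts gives $\bE({\rm div}\,y-\theta\cdot y)^2=\bE|y|^2+\bE\,{\rm tr}((Dy)^2)$. The trace is at most the squared Hilbert--Schmidt norm of $Dy$. Hence, by \eqref{eta},
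\begin{equation}\label{xi}
\|\Xi_0\|_2\leq(1+o(1))\sup_{\mathcal N\leq1}|z|+\sup_{\mathcal N\leq1}\|Dz\|_{HS}.
\end{equation}

{\em Step 3: the direction.} The estimates of this step are uniform in $x\in{\rm supp}\,\nu$ and in $\mathcal N(\theta)\leq1$. Apply $1-\partial_v^2$ to $\phi_m\gamma_x$. By Lemma \ref{reg} and Parseval's identity,
$$
\jj^2\int\phi_m\gamma_xe_j=-2\phi_m(x)e_j(x)+d_{mj}(\theta),\qquad
\sum_{|m\Delta|\leq L-1}\sum_jd_{mj}^2\leq CM_L .
$$
Choose
$$
z_{mj}(\theta)=\bar P_{mj}^{-1/2}\jj^{-2}\{-2(1-\alpha_{mj})\phi_m(x)e_j(x)+d_{mj}(\theta)\}.
$$
Only $d_{mj}$ depends on $\theta$, and $\bar P_{mj}\jj^4\geq\tau^2$. The second bound of Lemma \ref{reg}, used in each direction $\bar P_{mj}^{1/2}\phi_me_j$, gives
$$
\|Dz\|_{HS}^2\leq CM_L\tau^{-2}\sum\bar P_{mj}\|\phi_me_j\|_{H^1}^2\leq CM_L\tau^{-2}=o(T\psi_T).
$$
By \eqref{frame}, ${\rm Var}\,\Psi_g(\xi)\leq CL\|g\|_{L^2}^2\leq CLM_L=o(T\psi_T)$.

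Define
$$
A_1(x)=4\sum_{m,j\in\mathbb Z}\bar b_m\phi_m(x)^2e_j(x)^2\,\alpha_{mj}^2\jj^{-4},
$$
and define $A_2(x)$ in the same way with $\alpha_{mj}(1-\alpha_{mj})$ in place of $\alpha_{mj}^2$. Since $(1-\alpha_{mj})^2/\bar P_{mj}\leq T\bar b_m\alpha_{mj}(1-\alpha_{mj})$, we have
$$
|z|^2/T\leq(1+\eps)A_2(x)+o(\psi_T).
$$
Next, $\gamma_x-g=\sum_m\phi_my_m$. Here $y_m=\phi_m\gamma_x$ if $|m\Delta|>L-1$, and otherwise
$$
y_m=\sum_j\jj^{-2}\{-2\alpha_{mj}\phi_m(x)e_j(x)+d_{mj}\one_{\{|j|>N\}}\}e_j .
$$
Therefore \eqref{frame} and \eqref{par} give
$$
\int(\gamma_x-g)^2b\leq(1+\eps)A_1(x)+o(\psi_T).
$$

{\em Step 4: conclusion.} By \eqref{sums} and dominated convergence,
$$
\psi_T^{-1}\int(A_1+A_2)\,\de\nu=\sum_m\frac{4\Delta\bar w_m\bar b_m}{2\pi\psi_T}\sum_j\frac{\alpha_{mj}}{\jj^4}\to\frac43c_k\kappa^{-3}\bar J .
$$
The $\nu$-integral of the left side of \eqref{vt} is at most $\mathcal R_T(\bar F_T,\Sigma_\delta(k,R))\,\bE\eta^2$. By \eqref{eta}, \eqref{xi} and Step 3, the lower limit in the theorem is at least $-(1+\eps)\frac43c_k\kappa^{-3}\bar J$. Letting $\eps\to0$ gives the assertion with $\bar J$ in place of $J$.

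The minimax risk is nondecreasing in $\delta$, so it remains to show that $\bar J\to J$ as $\Delta,\delta\to0$. Regard $\bar w_m$ and $\bar b_m$ as step functions of $x$, with $m$ the integer nearest to $x/\Delta$. By Lebesgue's differentiation theorem $\bar w^p\to w^p$ almost everywhere. These functions are bounded in $L^{1/p}$, so they converge weakly in that space. If $k>1$, then $\bar b^q\to b_*^q$ in the dual space, by \eqref{basic} and dominated convergence. If $k=1$, then $q=0$ and all the $\bar w$ vanish outside a fixed interval. In both cases $\bar J\to J$.
\end{proof}

\begin{definition}
An estimator $\bar F_T$ is second order efficient for $(S_*,k,R)$ if
$$
\lim_{\delta\to0}\limsup_{T\to\infty}\ \psi_T^{-1}\mathcal R_T(\bar F_T,\Sigma_\delta(k,R))=-\Pi .
$$
\end{definition}

\section{The class of unbiased estimators}
Let $h$ be positive and continuously differentiable, and put $K_x(y)=\int_y^x(\sigma^2h)^{-1}$. The estimators of Kutoyants (2004) are
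$$
\tilde F_T(x)=\frac1T\int_0^T\one_{\{X_t<x\}}K_x(X_t)\{2h(X_t)\,\de X_t+h'(X_t)\sigma(X_t)^2\de t\}.
$$
Put
$$
G_x(y)=2\int_0^y\one_{\{v<x\}}K_x(v)h(v)\,\de v,\qquad H_x(y)=-\int_0^y\frac{\gamma_x(v)}{\sigma(v)^2}\,\de v .
$$
Negri (2006) proves first order efficiency of $\tilde F_T$ when $\rho_*$ is bounded on $V_\delta$ and continuous at $S_*$, under two more conditions:
$$
\mathcal Q_2:\ \sup_{S\in V_\delta}\int\bE_SH_x(\xi)^2\nu(\de x)<\infty,\qquad
\mathcal Q_3:\ \sup_{S\in V_\delta}\int\bE_SG_x(\xi)^2\nu(\de x)<\infty .
$$
The next result requires neither of these, nor $\mathcal A$.

\begin{theorem}\label{exact}
Let $S$ satisfy $\mathcal{ES}$ and $\mathcal{RP}$, with $\rho_*(S)<\infty$. For every $T>0$ and every $h$,
\begin{align*}
\rho_T(\hat F_T,F_S)&=\rho_*(S)-\frac1T\int\bE_S(H_x(X_T)-H_x(X_0))^2\nu(\de x),\\
\rho_T(\tilde F_T,F_S)&=\rho_T(\hat F_T,F_S)+\frac1T\int\bE_S(G_x(X_T)-G_x(X_0))^2\nu(\de x).
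\end{align*}
\end{theorem}
\begin{proof}
The function $G_x'$ is locally Lipschitz, and $\frac12\sigma^2G_x''=\one_{\{y<x\}}(K_xh'\sigma^2-1)$. Put $Y=T(\hat F_T(x)-F(x))$. It\^o's formula and \eqref{rep} give
\begin{align*}
T(\tilde F_T(x)-F(x))&=Y+\{G_x(X_T)-G_x(X_0)\},\\
\int_0^T\frac{\gamma_x}\sigma(X_t)\,\de W_t&=Y-\{H_x(X_T)-H_x(X_0)\}.
\end{align*}
A stationary ergodic scalar diffusion is reversible: $(X_{T-t})_{t\leq T}$ has the law of $(X_t)_{t\leq T}$ (see Kent, 1978). Time reversal preserves $Y$ and changes the sign of each term in braces. If $(Y,Z)$ and $(Y,-Z)$ have the same law, the parallelogram identity gives $\bE(Y\pm Z)^2=\bE Y^2+\bE Z^2$ in $[0,\infty]$. For $\nu$-almost every $x$ the stochastic integral has second moment $T\int\gamma_x^2b<\infty$. It remains to integrate in $x$.
\end{proof}

Under $\mathcal Q_3$ we obtain $\rho_T(\tilde F_T,F_S)\leq\rho_*(S)+C/T$ on $V_\delta$. So Negri's theorem holds without $\mathcal Q_2$, which the first order lower bound does not use. With Theorem \ref{lower} we can say more.

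\begin{corollary}\label{cor}
Assume $\mathcal A$ and let $0<\delta\leq\delta_0$.

{\rm(i)} Under $\mathcal Q_3$, for every $\eps>0$,
$$
\mathcal R_T(\tilde F_T,V_\delta)-\inf_{\bar F_T}\mathcal R_T(\bar F_T,V_\delta)=O(T^{-1+\eps}).
$$

{\rm(ii)} If $\nu$ is not singular, neither $\hat F_T$ nor any $\tilde F_T$ is second order efficient.
\end{corollary}
\begin{proof}
For (i), note that $\Sigma_\delta(k,1)\subset V_\delta$ and apply Theorem \ref{lower} with $k>1$ close to $1$. For (ii), \eqref{basic} gives $|H_x(y)|\leq C|y|$. By Theorem \ref{exact} all these estimators have risk at least $\rho_*(S)-C/T$, whereas $\Pi>0$ and $T\psi_T\to\infty$.
\end{proof}

\section{A second order efficient estimator}
We use the following condition.

$\mathcal B_k$. {\em $S_*\in H^k_{\rm loc}$, $\sigma\in H^{k+1}_{\rm loc}$, and $w$ has a lower semicontinuous version.}

We fix this version of $w$. For large $T$ put $n=\lceil\log\log T\rceil$, and use the windows $\phi_m$ with $\Delta=1/n$ and $|m|\leq n^2$. Let $w_m=\inf_{I_m}w$. Define blocks of frequencies by
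$$
N_0=\lceil e^{\sqrt{\log T}}\rceil,\quad N_{i+1}=\lceil(1+1/n)N_i\rceil,\quad B_i=\{j:N_i\leq|j|<N_{i+1}\},
$$
keeping those with $N_i\leq\sqrt T$. With the convention $0/0=0$, put
$$
Y_{mj}=\int\phi_me_j\hat F_T\,\de x,\qquad
\hat U_{mi}=\frac{2\hat\mu_T(\phi_m^2/\sigma^2)}{\pi T}\sum_{j\in B_i}j^{-4},
$$
$$
\hat\alpha_{mi}=\frac{\hat U_{mi}}{\max\{\hat U_{mi},\sum_{j\in B_i}Y_{mj}^2\}} .
$$
The estimator is
\begin{equation}\label{est}
F^\star_T(x)=\hat F_T(x)-\sum_m\frac{w_m\phi_m(x)}{w(x)}\sum_i\hat\alpha_{mi}\sum_{j\in B_i}Y_{mj}e_j(x),
\end{equation}
except that $F_T^\star=\hat F_T$ on a Lebesgue null set carrying $\nu_s$. It depends only on the path, on $\sigma$ and on $\nu$.

\begin{theorem}\label{upper}
Let $k\geq1$ and $R>0$. Assume $\mathcal A$ and $\mathcal B_k$, and also $\mathcal C$ if $k=1$. Then $F_T^\star$ is second order efficient for $(S_*,k,R)$. In particular
$$
\lim_{\delta\to0}\limsup_{T\to\infty}\ \psi_T^{-1}\inf_{\bar F_T}\mathcal R_T(\bar F_T,\Sigma_\delta(k,R))=-\Pi,
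$$
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

The proof uses three lemmas. The first one replaces Stein's identity by moment conditions.

\begin{lemma}\label{stein}
Let $Y=\vartheta+\zeta$ be a random vector with $\vartheta$ constant and $\bE\zeta=0$, and let $\hat U\geq0$ be a random variable. Suppose that, for numbers $U>0$ and $0<\eps'\leq\eps\leq1$,
$$
\||\zeta|^2-U\|_8\leq\eps U,\qquad\|\vartheta\cdot\zeta\|_8\leq\eps|\vartheta|\sqrt U,\qquad\|\hat U-U\|_8\leq\eps'U .
$$
Put $\hat\alpha=\hat U/\max(\hat U,|Y|^2)$. Then, with an absolute constant $C$,
$$
\bE|\zeta|^2-\bE|\zeta-\hat\alpha Y|^2\geq(1-C\eps)\frac{U^2}{|\vartheta|^2+U}-\frac{C(\eps')^2}{\eps}U .
$$
\end{lemma}
\begin{proof}
By scaling take $U=1$. Put $D=|\vartheta|^2+1$ and $Q=\max(\hat U,|Y|^2)/D-1$. Then $D|Q|\leq||Y|^2-D|+|\hat U-1|$, so $\|Q\|_8\leq4\eps D^{-1/2}$. We use the identity $\hat\alpha=\hat U/D-\hat\alpha Q$ three times, starting from $0\leq\hat\alpha\leq1$. H\"older's inequality gives
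$$
\|\hat\alpha\|_8\leq6D^{-1/2},\qquad\|\hat\alpha\|_4\leq26D^{-1},\qquad
\|\hat\alpha-D^{-1}\|_2\leq\eps'D^{-1}+104\eps D^{-3/2}.
$$
Since $\hat\alpha|Y|^2\leq\hat U$, we have $|\zeta|^2-|\zeta-\hat\alpha Y|^2\geq\hat\alpha\Omega$, where $\Omega=2\vartheta\cdot\zeta+2|\zeta|^2-\hat U$. Here $\|\Omega\|_2\leq8\sqrt D$, and $\bE\Omega\geq1-3\eps$ because $\zeta$ is centred. Thus $\bE\hat\alpha\Omega\geq(1-835\eps)/D-8\eps'D^{-1/2}$. Finally $8\eps'D^{-1/2}\leq\eps/D+16(\eps')^2/\eps$.
\end{proof}

Put $\vartheta_{mj}=\int\phi_me_jF$ and $\zeta_{mj}=Y_{mj}-\vartheta_{mj}$. By stationarity $\bE_S\zeta_{mj}=0$ and
$$
U_{mi}:=\bE_S\hat U_{mi}=\frac{2\beta_m}{\pi T}\sum_{j\in B_i}j^{-4},\qquad\beta_m=\int\phi_m^2b .
$$
The symbol $C_T$ denotes any quantity bounded by $\exp(Cn^C)$. Thus $C_T=o(N_0^c)$ for every $c>0$.

\begin{lemma}\label{noise}
Assume $\mathcal A$. For large $T$, all $S\in\Sigma_{\delta_0}(1,R)$ and all $m,i$, the vector $(Y_{mj})_{j\in B_i}$ and the pair $\hat U_{mi},U_{mi}$ satisfy the conditions of Lemma \ref{stein} with $\eps=1/n$ and $\eps'=C_TT^{-1/2}$.
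\end{lemma}
\begin{proof}
By \eqref{basic}, $\beta_m\geq1/C_T$. So the third condition follows from \eqref{mom}.

We have $\zeta_{mj}=\hat\mu_T(g)-\mu(g)$ with $g(y)=\int_y^\infty\phi_me_j$, and $\Gamma_g(v)=\int\phi_m(x)e_j(x)\gamma_x(v)\de x$. The derivative
$$
\partial_x\gamma_x(v)=2f(x)\{F(v)-\one_{\{x<v\}}\}/f(v)
$$
jumps by $2$ at $x=v$. Hence the second derivative in $x$ of $\phi_m(x)\gamma_x(v)$ is a point mass $2\phi_m(v)$ at $v$ plus the function
$$
\phi_m''(x)\gamma_x(v)+\{2\phi_m'(x)+\phi_m(x)s(x)\}\,\partial_x\gamma_x(v).
$$
This function has total variation at most $C_T$, uniformly in $v\in\bR$. To see this, use $\sup_{I_m}|s|+\int_{I_m}|s'|\leq C_T$, together with $1/f(v)\leq C_T$ for $|v|\leq n+1$ and $F(1-F)\leq Cf$ for the other $v$. Three integrations by parts now give
$$
\sup_v|\Gamma_g(v)+2j^{-2}\phi_m(v)e_j(v)|\leq C_T|j|^{-3}.
$$

Write $N=N_i$, so that $N\leq|j|\leq2N\leq2\sqrt T$ on $B_i$. Define
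$$
Z_j(t)=-\frac{N^2}{j^2\sqrt T}\int_0^t\frac{\phi_me_j}\sigma(X_{t'})\,\de W_{t'},\qquad j\in B_i .
$$
The boundary term of \eqref{rep} contributes at most $C_Tj^{-2}T^{-1}$ to $\|\zeta_{mj}\|_{16}$. Therefore, by BDG,
\begin{equation}\label{approx}
\tfrac12N^2\sqrt T\,(\zeta_{mj})_{j\in B_i}=Z(T)+Z^0,\qquad\||Z^0|\|_{16}\leq C_TN^{-1/2}.
\end{equation}
On this scale $\hat U_{mi}$ becomes the total quadratic variation $\hat U^0=\sum_j\langle Z_j\rangle_T$. Its mean $U^0$ lies between $N/C_T$ and $CN$.

For a constant vector $a$, the quadratic variation of $a\cdot Z$ at time $T$ is $\hat\mu_T(g_a)$ for a function with $\mu(g_a)\leq C|a|^2$ and $0\leq g_a\leq CN|a|^2$. Since $N\leq\sqrt T$, \eqref{mom} and BDG give
\begin{equation}\label{lin}
\sup_{t\leq T}\|a\cdot Z(t)\|_{16}\leq C|a| .
\end{equation}
With \eqref{approx} this proves the second condition, with $C_TN^{-1/2}$ in place of $\eps$.

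Let $Q_t(y)=\sum_{j\in B_i}(N/j)^2e_j(y)Z_j(t)$. By It\^o's formula,
$$
|Z(T)|^2-\hat U^0=-\frac2{\sqrt T}\int_0^TQ_t(X_t)\frac{\phi_m}\sigma(X_t)\,\de W_t .
$$
The function $Q_t$ is a trigonometric polynomial of degree at most $2N$. Nikolskii's inequality gives $\sup_yQ_t(y)^8\leq CN\int_0^{2\pi}Q_t^8$, and by \eqref{lin} the mean of the right side is at most $CN^5$. So BDG gives $\||Z(T)|^2-\hat U^0\|_8\leq CN^{5/8}$. By \eqref{approx} and \eqref{lin}, adding $Z^0$ to $Z(T)$ changes its squared length by at most $C_T$ in $L^8$. Hence the first condition holds with $C_TN^{-3/8}$ in place of $\eps$. Since $N\geq N_0$, these quantities are less than $1/n$ for large $T$.
\end{proof}

Let $\mathcal D^r$ be the Fourier multiplier $\langle\lambda\rangle^r$.

\begin{lemma}\label{comm}
Let $r\geq1$ and $y\in H^r$, and let $a$ be smooth with support in an interval of length $2$. Then
$$
\Big\{\sum_{|j|\geq N_0}\jj^{2r}\Big(\int aye_j\Big)^2\Big\}^{1/2}
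\leq\|a\mathcal D^ry\|_{L^2}+\frac{C_r}{N_0}\|a\|_{C^{\lceil r\rceil+3}}\|y\|_{H^r}.
$$
\end{lemma}
\begin{proof}
We have
$$
\jj^r\,\widehat{ay}(j)-\widehat{a\mathcal D^ry}(j)=\frac1{2\pi}\int\hat a(j-\lambda)(\jj^r-\langle\lambda\rangle^r)\hat y(\lambda)\,\de\lambda,
$$
and $|\jj^r-\langle\lambda\rangle^r|\leq C\jj^{-1}\langle j-\lambda\rangle^{r+1}\langle\lambda\rangle^r$. For $|j|\geq N_0$ the difference is therefore bounded by
$$
CN_0^{-1}\|a\|_{C^{\lceil r\rceil+3}}\int\langle j-\lambda\rangle^{-2}\langle\lambda\rangle^r|\hat y(\lambda)|\,\de\lambda .
$$
By the Cauchy--Schwarz inequality the kernel $\langle j-\lambda\rangle^{-2}$ is bounded from $L^2(\bR)$ to $\ell^2(\mathbb Z)$. Parseval's identity for $a\mathcal D^ry$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Theorem \ref{lower} only the upper bound is needed.

{\em Step 1: an oracle inequality.} Let $y_m=\sum_i\hat\alpha_{mi}\sum_{j\in B_i}Y_{mj}e_j$. We expand the square in the loss of \eqref{est} and use \eqref{frame} and $w_m\leq w$ on $I_m$. This gives
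\begin{align*}
\int\{(F_T^\star-F)^2-(\hat F_T-F)^2\}\de\nu
&\leq\sum_mw_m\Big\{\int_{I_m}y_m^2-2\int\phi_my_m(\hat F_T-F)\Big\}\\
&\leq\sum_{m,i}w_m\sum_{j\in B_i}\{(\zeta_{mj}-\hat\alpha_{mi}Y_{mj})^2-\zeta_{mj}^2\}.
\end{align*}
Since $w_m\leq n\nu(\bR)$, we have $\sum w_mU_{mi}\leq C_TN_0^{-3}/T$. Also $\rho_T(\hat F_T,F_S)\leq\rho_*(S)$ by Theorem \ref{exact}. So Lemmas \ref{stein} and \ref{noise} yield, uniformly on $\Sigma_{\delta_0}(1,R)$,
\begin{equation}\label{oracle}
\begin{gathered}
\rho_T(F_T^\star,F_S)\leq\rho_*(S)-(1-C/n)\,\mathcal G_T(S)+o(1/T),\\
\mathcal G_T(S)=T\sum_{m,i}\frac{w_mU_{mi}^2}{U_{mi}+\sum_{j\in B_i}\vartheta_{mj}^2}.
\end{gathered}
\end{equation}

{\em Step 2: the Sobolev constraint.} Fix $A>1$ and put $b_m=b_*(m\Delta)$. We claim that
\begin{equation}\label{bias}
\lim_{\delta\to0}\limsup_{T\to\infty}\sup_{S\in\Sigma_\delta(k,R)}
\sum_{|m\Delta|\leq A}b_m^{-2}\sum_{|j|\geq N_0}\jj^{2k+4}\vartheta_{mj}^2\leq4R .
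\end{equation}
Let $\chi\in C_c^\infty$ equal $1$ on $I=[-A-1,A+1]$, and put $u=S-S_*$. The spaces $H^k$ and $H^{k+1}$ are algebras. By $\mathcal B_k$ and the formula for $f_S$, the functions $\chi b_S$, $\chi f_S$ and $\chi F_S$ are bounded in $H^{k+1}$ on $\Sigma_{\delta_0}(k,R)$. Interpolation then shows that $\|\chi(b_S-b_*)\|_{H^k}\to0$ uniformly as $\delta\to0$. We also have
$$
f_S'=2b_*u+f_*'+2(b_S-b_*)(S-\sigma\sigma').
$$
Fix $\eps>0$ and approximate $\chi b_*$ and $\chi f_*'$ in $H^k$ by functions $a_0,a_1\in C_c^\infty$, which do not depend on $S$ or $T$. For small $\delta$ we obtain
$$
f_S'=2a_0u+a_1+a_2\ \text{ and }\ |a_0-b_*|\leq\eps\ \text{ on }I,\qquad\|a_2\|_{H^k}\leq\eps .
$$
The numbers $-\jj^2\vartheta_{mj}$ are the coefficients of
$$
(\phi_mF)''-\phi_mF=2\phi_ma_0u+\phi_ma_2+\{\phi_ma_1+2\phi_m'f+(\phi_m''-\phi_m)F\}.
$$
Apply Lemma \ref{comm} with $r=k+1$ to the three products in braces. They contribute at most $C_T/N_0$ to the square root of the sum in \eqref{bias}. Apply it with $r=k$ to the other two terms. Since $\sum\phi_m^2=1$, they contribute at most $2\sqrt R+C_A\eps+o(1)$, where $C_A$ does not depend on $\eps$. This proves \eqref{bias}.

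{\em Step 3: the constant.} All the terms of $\mathcal G_T$ are nonnegative. We keep only those with $|m\Delta|\leq A$ and $w_m\geq1/A$, and replace $w_m$ by $\tilde w_m=w_m\wedge A$. For $U>0$, $y\geq0$ and any $\alpha$,
$$
\frac{U^2}{U+y}\geq(2\alpha-\alpha^2)U-\alpha^2y .
$$
Fix $\kappa>0$ and put $\ell_m=\kappa(\tilde w_mb_m^2)^{1/(2k+4)}$. These numbers stay in a compact subset of $(0,\infty)$. In the term $(m,i)$ we take $\alpha=\alpha_{N_i}(\ell_m)$.

For $j\in B_i$ we have $T\tilde w_m\alpha^2\leq\psi_T\kappa^{-2k-4}b_m^{-2}\jj^{2k+4}$, so the negative terms are controlled by \eqref{bias}. Also $\alpha/\alpha_j(\ell_m)\to1$ uniformly. By \eqref{sums} the positive terms add up to
$$
(1+o(1))\,4c_k\Big(\frac13+\frac1{2k+1}\Big)\psi_T\sum_m\tilde w_m\beta_m\ell_m^{-3}.
$$
Here $\beta_m/(\Delta b_m)\to1$ uniformly as $T\to\infty$ and $\delta\to0$, and $\tilde w_mb_m\ell_m^{-3}=\kappa^{-3}\tilde w_m^pb_m^q$. By lower semicontinuity, $w_m\to w(x)$ when $m$ is the integer nearest to $x/\Delta$. We apply Fatou's lemma to $\sum\Delta\tilde w_m^pb_m^q$ and then let $A\to\infty$. The result is
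$$
\lim_{\delta\to0}\liminf_{T\to\infty}\inf_{S\in\Sigma_\delta(k,R)}\frac{\mathcal G_T(S)}{\psi_T}
\geq4c_k\Big(\frac13+\frac1{2k+1}\Big)\frac J{\kappa^3}-\frac{4R}{\kappa^{2k+4}} .
$$
If $J>0$, take $\kappa^{2k+1}=(2k+1)R/(c_kJ)$. The right side becomes $\frac43c_kJ\kappa^{-3}=\Pi$. If $J=0$, it is enough that $\mathcal G_T\geq0$. Since $1/T=o(\psi_T)$, the theorem follows from \eqref{oracle}.
\end{proof}

\section{Examples}
In this section $\sigma=1$. If $S_*$ is a polynomial of odd degree with negative leading coefficient, the requirements on $S_*$ in $\mathcal A$, $\mathcal B_k$ and $\mathcal C$ hold for every $k$. This includes the Ornstein--Uhlenbeck process. Bounded drifts such as $-\tanh x$ are covered for every $k>1$.

\begin{example}
Take the Cram\'er--von Mises weight $\nu=\mu_{S_*}$ and $k>1$. Then $J=\int f_*^{(4k-1)/(2k+4)}$. For $k=5/2$ we have $J=1$ and $c_k=3/\pi$. So for every admissible centre the second term of the minimax risk is
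$$
-\Big(\frac8{\pi^3RT}\Big)^{1/2}.
$$
\end{example}

\begin{example}
Let $S_*(x)=-x$, let $\nu$ be the Lebesgue measure on $(0,1)$, and let $k=1$. The second term is $-4\log^2T/(9\pi^2RT)$. The estimator \eqref{est} attains it, and the same estimator is second order efficient for all $k>1$ and all $R$.
\end{example}

\begin{example}
Take $h$ constant. Then $G_x(y)=-(x-y)_+^2$ up to an additive constant, and by Theorem \ref{exact}
$$
\rho_T(\tilde F_T,F_S)-\rho_T(\hat F_T,F_S)=\frac1T\int\bE_S\{(x-X_T)_+^2-(x-X_0)_+^2\}^2\nu(\de x).
$$
If $\mathcal A$ holds and $\nu$ has a fourth moment, both risks are $\rho_*(S)+O(1/T)$. If moreover $\mathcal B_2$ holds and $\nu$ is not singular, $F_T^\star$ gains at least a multiple of $T^{-3/5}$ over both of them on $\Sigma_\delta(2,R)$, for small $\delta$.
\end{example}

We have not determined the exact second term for $k<1$, or on the whole vicinity $V_\delta$. For these classes Theorems \ref{lower} and \ref{exact} show only that it lies between $-C_\eps T^{-1+\eps}$ and $0$, for every $\eps>0$.

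\section*{References}

\back Cavalier, L., Tsybakov, A.B. (2001), Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation, {\sl Math. Methods Statist.}, {\bf 10}, 247--282.

\back Dalalyan, A.S. (2005), Stein shrinkage and second-order efficiency for semiparametric estimation of the shift, arXiv:math/0509230.

\back Dalalyan, A.S., Kutoyants, Y.A. (2004), On second order minimax estimation of invariant density for ergodic diffusion, {\sl Statist. Decisions}, {\bf 22}, 17--41.

\back Efromovich, S.Y., Pinsker, M.S. (1984), A learning algorithm for nonparametric filtering, {\sl Automat. Remote Control}, {\bf 45}, 1434--1440.

\back Gill, R.D., Levit, B.Y. (1995), Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, {\sl Bernoulli}, {\bf 1}, 59--79.

\back Giordano, M., Ray, K. (2025), Semiparametric Bernstein--von Mises theorems for reversible diffusions, arXiv:2505.16275.

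\back Golubev, G.K., Levit, B.Y. (1996a), On the second order minimax estimation of distribution functions, {\sl Math. Methods Statist.}, {\bf 5}, 1--31.

\back Golubev, G.K., Levit, B.Y. (1996b), Distribution function estimation: adaptive smoothing, {\sl Math. Methods Statist.}, {\bf 5}, 383--403.

\back Kent, J. (1978), Time-reversible diffusions, {\sl Adv. Appl. Probab.}, {\bf 10}, 819--835.

\back Kutoyants, Y.A. (1997), Efficiency of the empirical distribution for ergodic diffusion, {\sl Bernoulli}, {\bf 3}, 445--456.

\back Kutoyants, Y.A. (2004), {\sl Statistical Inference for Ergodic Diffusion Processes}, (Springer, New York).

\back Kutoyants, Y.A., Negri, I. (2001), On $L_2$ efficiency of an empiric distribution for ergodic diffusion processes, {\sl Teor. Veroyatnost. i Primenen.}, {\bf 46}, 164--169.

\back Kutoyants, Y.A., Yoshida, N. (2007), Moment estimation for ergodic diffusion processes, {\sl Bernoulli}, {\bf 13}, 933--951.

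\back Lyons, T.J., Zheng, W. (1988), A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\sl Ast\'erisque}, {\bf 157--158}, 249--271.

\back Negri, I. (1998), Stationary distribution function estimation for ergodic diffusion process, {\sl Stat. Inference Stoch. Process.}, {\bf 1}, 61--84.

\back Negri, I. (2006), Efficiency of a class of unbiased estimators for the invariant distribution function of a diffusion process, arXiv:math/0609590.

\back Pinsker, M.S. (1980), Optimal filtering of square integrable signals in Gaussian white noise, {\sl Problems Inform. Transmission}, {\bf 16}, 120--133.

\end{document}
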